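# On Undecidability of Time-Bounded Reachability in CTMDPs with One Distributional Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Salamati, and Soudjani proved that time-bounded reachability for continuous-time Markov decision processes (CTMDPs) is decidable if Schanuel's conjecture holds. We show that one linear constraint on the transient distribution makes the problem undecidable. Take an acyclic CTMDP with rational rates, a rational initial distribution, and a set $U$ of states. Consider the policies under which the probability of being in $U$ is at least $1/2$ at every time in $[0,1]$. It is undecidable whether the supremum, over these policies, of the probability of reaching a target by time $1$ is at least $1/4$. The result is unconditional and holds for a fixed number of states and actions. It holds for timed positional policies, whether piecewise constant, deterministic, or randomized. With two such constraints, even the existence of a randomized policy satisfying them is undecidable.

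## 1 Introduction

In a continuous-time Markov decision process, a policy chooses actions over time, and these determine the rates at which a finite-state process jumps. The *time-bounded reachability problem* compares a rational threshold with the optimal probability of reaching a target before a deadline.

Majumdar, Salamati, and Soudjani [11] showed that this problem is decidable subject to Schanuel's conjecture. Their procedure relies on the existence of an optimal policy with finitely many switches [12, 14]. They also studied a version of the bounded continuous Skolem problem [5, 6], which asks if the output of a linear dynamical system changes sign in a bounded interval. It too is decidable under Schanuel's conjecture. For a Markov chain, one can therefore conditionally decide whether the probability of a set $U$ of states stays at or above $1/2$ until the deadline.

The first problem has control and a requirement at one instant. The second has no control and a requirement at every instant. We study their combination: maximize the reachability probability while keeping the probability of $U$ at or above $1/2$. This models, for example, finishing a job on time while guaranteeing a level of availability throughout. Over randomized policies the combined problem is still convex, since it is linear in the state-action probabilities. It also has a bounded horizon and only one constraint.

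We show that it is undecidable. The main difficulty is that a single inequality must both generate infinitely many computation steps and check every register at every step. The proof has four ingredients.

1. We simulate a counter machine by linear equations between the first two moments of bounded functions.
2. We construct a self-similar clock with rational data. It makes every optimal policy alternate between input windows and test windows, which accumulate at time $0$.
3. We view the slack in the constraint as an inventory that is replenished by many suppliers. In a test window, demand sweeps past their capacities one at a time. Each passage imposes an equation on the inputs.
4. We realize the inventory in a CTMDP. Here the constraint is used once more, to cancel a transcendental term in the reachability probability.

Constraints on distributions have mostly been studied in discrete time over an unbounded horizon. There, model checking general temporal properties of the sequence of distributions is undecidable [10], and staying in a polytope from a given initial distribution is Positivity-hard [1, 2, 3]. For linear control systems, Fijalkow et al. [8] prove undecidability of reachability with non-convex control sets, and Positivity-hardness with convex ones. Dantam and Pouly [7] give hardness results of the latter kind in continuous time. For time-bounded reachability in CTMDPs, the closest lower bound we know is the reduction in [11] from the bounded continuous Skolem problem to the existence of a stationary optimal policy.

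We borrow several ideas. Self-similar optimal controls with infinitely many switches go back to Fuller [9] and, under state constraints, to Robbins [15]. Our clock is a rational, piecewise linear relative of Fuller's example. Asarin and Maler [4] compress infinite computations of hybrid systems into bounded time. Signed quantities are represented by differences of probabilities as in [1, 11].

Our results are collected in the following theorem. The policy classes are defined in Section 2.

**Theorem 1.**

1. *Given an acyclic CTMDP with rational rates, a rational initial distribution, and a set $U$ of states, it is undecidable whether*
$$\sup\bigl\{\mathbf P^\pi(X_1=\mathbf{good}) \;:\; \pi\in\Pi,\ \ \mathbf P^\pi(X_t\in U)\ge\tfrac12\text{ for all }t\in[0,1]\bigr\}\ \ge\ \tfrac14 .$$
*This holds for each $\Pi\in\{\Pi^{\rm pc},\Pi^{\rm det},\Pi^{\rm rand}\}$. It holds for instances with a fixed number of states and actions in which some stationary policy satisfies the constraint strictly for all $t>0$.*
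2. *There is such an instance in which optimal randomized policies exist and, at one state, all of them alternate infinitely often between two disjoint sets of actions.*
3. *Given instead two constraints $\mathbf P^\pi(X_t\in U_i)\ge q_i$ on $[0,1]$, with $q_1,q_2$ rational, it is undecidable whether some $\pi\in\Pi^{\rm rand}$ satisfies both.*

The comparison in part 1 is non-strict. The unconstrained problem is formally stated in [11] with a strict comparison, but the procedure there ends with a first-order query and handles both. We do not settle the strict comparison under one constraint.

## 2 CTMDPs with a Distributional Constraint

**Definition 2.** A *CTMDP* consists of a finite set $S$ of states, a finite nonempty set $\mathcal D_s$ of actions for each $s\in S$, and rational rates $\mathbf Q^a(s,s')\ge0$ for $a\in\mathcal D_s$ and $s'\ne s$. A state is *absorbing* if all its outgoing rates are zero. The CTMDP is *acyclic* if the pairs $(s,s')$ with a positive rate under some action form an acyclic graph.

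**Definition 3.** A *policy* $\pi$ assigns to each time $t\in[0,B]$ and state $s$ a distribution $\pi_t(s,\cdot)$ on $\mathcal D_s$, measurably in $t$. We write $\Pi^{\rm rand}$ for the class of all policies. The class $\Pi^{\rm det}$ contains those that use only point masses. The class $\Pi^{\rm pc}\subseteq\Pi^{\rm det}$ contains those that also change only finitely often. A policy that never changes is *stationary*.

The class used in [11] is $\Pi^{\rm det}$. A policy and an initial distribution determine a Markov process $X_t$, with law $\mathbf P^\pi$, that jumps from $s$ to $s'$ at rate $\sum_a\pi_t(s,a)\mathbf Q^a(s,s')$.

**Problem 1.** We are given a CTMDP with an absorbing state $\mathbf{good}$, a rational initial distribution, a set $U\subseteq S$, and rationals $q,r,B$. A policy is *admissible* if $\mathbf P^\pi(X_t\in U)\ge q$ for all $t\in[0,B]$. Decide whether the supremum of $\mathbf P^\pi(X_B=\mathbf{good})$ over admissible $\pi\in\Pi$ is at least $r$.

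We write $x_+=\max(x,0)$ and $If(t)=\int_0^tf$, and we also use $t$ for the identity function. For bounded measurable $f$ and $g$, Fubini's theorem gives
$$\int_0^Bf\cdot I^2g=\int_0^Bg\cdot(I^2f+\ell_f),\qquad\text{where }\ \ell_f(s)=\int_0^B(t-s)f(t)\,dt. \tag{1}$$
The function $\ell_f$ is affine.

A function $f$ on $(0,\infty)$ is *self-similar of degree* $i\in\mathbb N$ if $f(16t)=16^if(t)$ and, on $[1,16]$, it has finitely many polynomial pieces with rational coefficients and breakpoints. Summing a geometric series shows that $If$ is then self-similar of degree $i+1$. In particular, the integral of $f$ times a rational polynomial, from $0$ to a rational point, is rational.

## 3 Counter Machines and a Clock

### 3.1 Moments of Bounded Inputs

Let
$$\Lambda=\{(x,y)^T\in\mathbb R^2:\ |y|\le1-x^2\}.$$
This set is convex and symmetric, and it contains the unit vectors $\mathbf e_1$ and $\mathbf e_2$. Its points have first coordinate at least $-1$, with equality only at $-\mathbf e_1$.

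**Lemma 4.** *Let $A=[m-l,m+l]$ with $l>0$. As $v$ ranges over the measurable functions $A\to[-1,1]$, the vector $(\int_Av,\int_Atv)^T$ ranges over $M_A\Lambda$, where*
$$M_A=\begin{pmatrix}2l&0\\2lm&l^2\end{pmatrix}.$$

*Proof.* Write $\int_A v=2lx$ and $\int_A(t-m)v=l^2y$. Then $|x|\le1$, and
$$l^2(y+2x^2)=\int_A(t-m+lx)\,v\ \le\ \int_A|t-m+lx|=l^2(1+x^2).$$
So $y\le1-x^2$. For each $x\in[-1,1]$, equality is attained by $v=\operatorname{sign}(t-m+lx)$. The claim follows by symmetry and convexity. ∎

### 3.2 Simulating a Counter Machine

Fix a deterministic two-counter machine whose halting problem, with the initial counter values as input, is undecidable [13]. The halting location is not initial and has no outgoing transition. Every other location either increments a counter, with one outgoing transition, or tests a counter, with a zero transition and a decrement transition.

**Proposition 5.** *There are integers $d,h$ and a computable map from inputs to rational matrices $V^0\in[0,1]^{2\times d}$ with the following property. For all $T_0,T_1\in GL_2(\mathbb Q)$ there are $P_0,P_0',P_1,P_1'\in\mathbb Q^{d\times h}$ such that, for every input, the machine runs forever if and only if there are $V^1,V^2,\ldots\in\mathbb R^{2\times d}$ with all columns in $\Lambda$ and*
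$$V^{k+1}P_\rho=T_\rho V^kP'_\rho\qquad(k\ge0,\ \rho=k\bmod2). \tag{2}$$

*Proof.* Encode counter values $n_1,n_2$ by $x_i=2^{-n_i}$. Let $\omega$ range over the monomials $1,x_1,x_1^2,x_2,x_2^2$. A transition $\tau$ multiplies $\omega(x)$ by a rational constant $\gamma_{\tau,\omega}$.

The matrix $V^k$ consists of $2\times2$ blocks $Y^k_{\tau,\omega}$ and some auxiliary columns. Suppose step $k$ of the run takes the transition $\tau$ from the counter values $x$. We say that $V^k$ *encodes step $k$* if $Y^k_{\tau,\omega}=\omega(x)\,\mathrm{Id}$ for all $\omega$ and all other blocks vanish. Let $V^0$ encode step $0$, with zero auxiliary columns.

We impose three groups of conditions. Blocks without a superscript belong to $V^{k+1}$. Put $F_\tau=Y_{\tau,1}\mathbf e_1$ and $F=\sum_\tau F_\tau$.

**(a)** For every location $\ell$ and every $\omega$,
$$\Bigl(\sum_{\tau\text{ leaving }\ell}Y_{\tau,\omega}\Bigr)T_\rho=T_\rho\sum_{\tau\text{ entering }\ell}\gamma_{\tau,\omega}Y^k_{\tau,\omega}.$$

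**(b)** For every column $\mathbf y$ of every block $Y_{\tau,\omega}$, both vectors $F_\tau-F\pm\mathbf y$ lie in $\Lambda$.

**(c)** For every location that tests a counter $i$, with zero transition $\tau$ and decrement transition $\tau'$, put
$$S_\omega=Y_{\tau,\omega}+Y_{\tau',\omega},\qquad\mathbf y_1=(2S_{x_i}-S_1)\mathbf e_1,\qquad\mathbf y_2=4(S_{x_i}-S_{x_i^2})\mathbf e_2.$$
Then $2F_\tau-\mathbf y_1\pm\mathbf y_2$ and $F_\tau-\mathbf y_1-F$ lie in $\Lambda$.

Each membership in $\Lambda$ is expressed by equating the vector with an auxiliary column. Right multiplication by $T_\rho$ takes rational combinations of columns. So the conditions have the form (2), and $d,h$ do not depend on $T_0,T_1$.

Suppose that $V^k$ encodes step $k$ and that this step leads to the configuration $(\ell,x)$. Scalar matrices commute with $T_\rho$. Hence (a) says that the blocks leaving $\ell$ sum to $\omega(x)\,\mathrm{Id}$, and that those leaving any other location sum to zero. This is impossible if $\ell$ is the halting location. Otherwise $F=\mathbf e_1$, and we claim that any solution $V^{k+1}$ encodes step $k+1$.

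By (b) and convexity, $F_\tau-\mathbf e_1\in\Lambda$. So the first coordinate $f_\tau$ of $F_\tau$ is nonnegative. If $f_\tau=0$, then $F_\tau=0$, and (b) forces all blocks of $\tau$ to vanish. This applies to every transition that does not leave $\ell$, which proves the claim when $\ell$ increments.

Suppose $\ell$ tests counter $i$, and put $s=2x_i-1$. Then $\mathbf y_1=s\mathbf e_1$, $\mathbf y_2=(1-s^2)\mathbf e_2$, and $f_\tau+f_{\tau'}=1$.

- If the counter is zero, then $s=1$. The last condition in (c) gives $f_\tau\ge1$, so $f_{\tau'}=0$.
- If the counter is positive, then $-1<s\le0$. The first pair of conditions in (c) gives $1-s^2\le1-(2f_\tau-s)^2$, so $f_\tau=0$.

This proves the claim. Conversely, substitution shows that the encoding of step $k+1$ satisfies (a)–(c) and has its columns in $\Lambda$. The proposition follows by induction. ∎

### 3.3 The Clock

For $k\in\mathbb Z$ put $c_k=4^{-k}$. We call $C_k=[\frac9{10}c_k,\frac{11}{10}c_k]$ a *test window*, which is even or odd according to $k$. Put $\bar\theta=120/121$.

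In the next proposition, $u^*$ will be part of the optimal control, and the measure $d\mu$ will be the Lagrange multiplier of the constraint. The proof is in Section 5.

**Proposition 6.** *For every $n\ge1$ there exist*

- *rational levels $-1<\theta_1<\dots<\theta_n<-\bar\theta$ and $\bar\theta<\theta_{n+1}<\dots<\theta_{2n}<1$;*
- *rationals $\kappa_0>\dots>\kappa_{2n}>0$ with $\kappa_n=1$;*
- *closed intervals $A_k\subset(\frac54c_{k+1},\frac{13}6c_{k+1})$, called input windows, with rational endpoints and $A_{k+2}=A_k/16$;*
- *a self-similar step function $u^*$ of degree $0$, and a map $\Gamma$ from its range to $\mathbb Q$;*
- *a nondecreasing self-similar function $\mu$ of degree $1$,*

*with the properties below. Write $\eta=I^2u^*/t^2$. Say that $j$ belongs to $C_k$ if $j>n$ and $k$ is even, or if $j\le n$ and $k$ is odd.*

**(C1)** *The function $u^*$ vanishes outside the input windows. On $A_k$ it takes two values, both of sign $(-1)^k$, on two sets of positive measure with different centroids.*

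**(C2)** *For almost every $t$, and for every $t$ in a test window, $u^*(t)$ is the unique maximizer of $u\cdot I^2(\mu-t)-\Gamma(u)t^3$ over $u$ in the range of $u^*$.*

**(C3)** *We have $\eta\le\bar\theta$ outside the even test windows, and $\eta\ge-\bar\theta$ outside the odd ones.*

**(C4)** *If $j$ belongs to $C_k$, the interior of $C_k$ contains an interval $E_{j,k}=[t_-,t_+]$, called an excursion. On it, $\eta$ is strictly increasing and $\mu\equiv\kappa_{j-1}t_-=\kappa_jt_+$. Moreover, $\int_{E_{j,k}}t^2(\eta-\theta_j)\,dt=0$. The excursions are pairwise disjoint.*

**(C5)** *Outside the excursions, $\mu(t)=\kappa_{J(t)}t$, where $J(t)$ is the number of $j\in\{1,\dots,2n\}$ with $\theta_j<\eta(t)$.*

The window $A_k$ lies between $C_{k+1}$ and $C_k$. It will carry step $k$ of the machine, so the computation runs backward in time. We will use three consequences of (C3)–(C5):

- $\mu\ge t$ outside the even test windows, and $\mu\le t$ outside the odd ones;
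- $\mu=t$ near the endpoints of every test window;
- the endpoints of every excursion lie in the support of $d\mu$.

## 4 Lower Bound: The Halting Problem

### 4.1 An Inventory Problem

Take $d,h$ from Proposition 5, and fix a clock with $n=3h+1$. Put $M_k=M_{A_k}$. Since $M_{k+2}=\operatorname{diag}(16^{-1},16^{-2})M_k$, the matrix $T_\rho=M_{k+1}^{-1}M_k$ depends only on $\rho=k\bmod2$. Fix the matrices $P_\rho,P'_\rho$ for these $T_\rho$. None of these objects depends on the input of the machine.

**The horizon.** Let $t_0=11/10$ be the right endpoint of $C_0$. Put $\hat\mu(t)=\mu(\min(t,t_0))$, with $\hat\mu(0)=0$. Thus $\hat\mu=t_0$ after time $t_0$. Choose a rational $B\in(t_0,5/4)$ so close to $t_0$ that:

- **(B1)** $\kappa_{n+1}B<t_0$;
- **(B2)** on $[t_0,B]$, the unique maximizer of $u\cdot I^2(\hat\mu-t)-\Gamma(u)t^3$ is $u=0$;
- **(B3)** $(B-t_0)(t_0-\hat\mu(s))<t_0-s$ for all $s\in[0,t_0)$.

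Condition (B2) can be met by (C2) at $t_0$ and continuity. Condition (B3) can be met because $\mu(s)=s$ near $t_0$.

**Actions.** An action is a triple $a=(u_a,v_a,o_a)$. Here $u_a$ is in the range of $u^*$, $v_a=(v_a^0,v_a^1)$ is a pair of row vectors in $\mathbb Q^d$, and $o_a\in\{0,1\}$. The actions with $o_a=0$ are all triples of the following kinds:

- $u_a>0$, $v^0_a\in\{\pm1\}^d$, and $v_a^1=0$;
- $u_a<0$, $v^0_a=0$, and $v_a^1\in\{\pm1\}^d$;
- $u_a=0$ and $v_a=0$.

For each value of $u_a$ there is also exactly one action with $o_a=1$. It has $v^1_a=0$, and it has $v^0_a=0$ unless $u_a>0$. For the two positive values, we choose $v_a^0$ so that playing these actions on $A_0$ according to $u^*$ gives $v^0$ the moment matrix $M_0V^0$. By (C1), this is a nonsingular rational linear system. These two vectors are the only data that depend on the input, and they are bounded independently of it.

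**Controls.** A *control* consists of measurable functions $\sigma,p_0,\dots,p_{2n},b$ on $[0,B]$. Here $\sigma_t$ is a distribution on actions, and $p_j(t),b(t)\in[0,1]$. We write $u(t)$ and $v(t)$ for the means of $u_a$ and $v_a$ under $\sigma_t$. A control is *simple* if it is piecewise constant with finitely many pieces, every $\sigma_t$ is a point mass, and $p_j,b$ take values in $\{0,1\}$.

**Tests.** For $\rho\in\{0,1\}$, define a row vector of $h$ functions by
$$Z_\rho=I^2\bigl(v^{1-\rho}P_\rho-v^\rho P'_\rho\bigr).$$
For $1\le j\le2n$, put
$$w_j=(\kappa_{j-1}t-\mu)_+-(\kappa_jt-\mu)_+-\mathbf 1_{j\le n}\,(\kappa_{j-1}-\kappa_j)t. \tag{3}$$
This function is self-similar of degree $1$. It vanishes outside the test windows to which $j$ belongs. It never changes sign, and it is nonzero in the interior of each $E_{j,k}$.

Assign disjoint triples of indices to the components of $Z_0$ and $Z_1$. For $Z_0$ use indices from $\{n+2,\dots,2n\}$, and for $Z_1$ use indices from $\{1,\dots,n\}$. For the triple of a component $Z$ of $Z_\rho$, choose rationals $\beta_j$, not all zero, with
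$$\sum_j\beta_j\int_{C_\rho}w_j=\sum_j\beta_j\int_{C_\rho}t\,w_j=0. \tag{4}$$
At least two of the $\beta_j$ are nonzero, because each $\int_{C_\rho}w_j$ is nonzero. By scaling, (4) holds on every $C_k$ with $k\equiv\rho\pmod 2$. Therefore $\sum_j\beta_jI^2w_j$ vanishes outside the test windows.

For $j$ in this triple put $D_j=\varepsilon\beta_jZ$, where the rational $\varepsilon>0$ is fixed in Lemma 7. Put $D_j=0$ for all $j\in\{0,\dots,2n+1\}$ that lie in no triple. In every case $D_j=I^2(\delta_j(v))$ for a rational linear form $\delta_j$.

**The inventory.** Put $\theta_{2n+1}=-\theta_0=2+\max|u^*|$, and define
$$g_j=I^2u-\theta_jt^2-D_j\quad(0\le j\le2n+1),\qquad m_j=g_j-g_{j+1}\quad(0\le j\le2n).$$
We think of $g_0$ as the demand, of $m_j$ as the capacity of supplier $j$, and of $p_j$ as the fraction of that capacity in use. The *inventory* is $y=y_0+Ny_1$, where
$$y_0=I\Bigl(\sum_jp_jm_j-g_0\Bigr),\qquad y_1=(B-t_0)\,Ib-I^2b.$$
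The term $Ny_1$ serves only to make the final threshold rational. The rational $N>0$ is arbitrary until Section 4.4. A control is *admissible* if $y\ge0$ on $[0,B]$.

If the suppliers $i<j$ are fully used and the others are unused, then $y_0'=-g_j$. With all suppliers fully used, $y_0'=-g_{2n+1}\ge t^2$.

### 4.2 The Objective

For a time $t$ and an action $a$, put
$$H(t,a)=u_a\,I^2(\hat\mu-t)-\Gamma(u_a)t^3+\sum_{j=1}^{2n}\delta_j(v_a)\,I^2w_j+o_a\bigl(t-\tfrac14\bigr).$$

**Lemma 7.** *For a sufficiently small $\varepsilon$, independent of the input, the following hold.*

1. *$m_j=\sum_am_{j,a}\,I^2\sigma(a)$ with positive rationals $m_{j,a}$.*
2. *$|D_j|<(|\theta_j|-\bar\theta)\,t^2$ for $1\le j\le2n$ and $t>0$, under every control.*
3. *For almost every $t\in[0,B]$, the maximizers of $H(t,\cdot)$ are exactly the actions with $u_a=u^*(t)$ and $o_a=\mathbf 1_{t>1/4}$.*

*Proof.* We have $\delta_j(v_a)=O(\varepsilon)$ and $m_{j,a}=2(\theta_{j+1}-\theta_j)+\delta_{j+1}(v_a)-\delta_j(v_a)$. This gives parts 1 and 2.

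For part 3, recall that each value of $u_a$ occurs with both values of $o_a$. Outside the test windows the sum in $H$ vanishes, so (C2) and (B2) give the claim. On the test windows, consider the first two terms of $H$. By (C2), compactness, and scaling, $u=0$ beats every other value by a fixed positive multiple of $t^3$. The sum is $O(\varepsilon t^3)$, and it vanishes when $u_a=0$. ∎

Fix such an $\varepsilon$. Write $H(t,\sigma_t)$ for the mean of $H(t,\cdot)$ under $\sigma_t$. The *loss* of a control is
$$L=\int_0^B\Bigl[\max_aH(t,a)-H(t,\sigma_t)+\sum_j\bigl((\kappa_jt-\hat\mu)_+-(\kappa_jt-\hat\mu)p_j\bigr)m_j\Bigr]dt.$$
We have $m_j>0$ for $t>0$. Hence $L\ge0$, with equality if and only if the following hold almost everywhere:

- **(L1)** $\sigma_t$ is supported on the actions with $u_a=u^*(t)$ and $o_a=\mathbf 1_{t>1/4}$;
- **(L2)** $p_j=1$ where $\kappa_jt>\hat\mu$, and $p_j=0$ where $\kappa_jt<\hat\mu$.

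Define the *reward* $R$ and the *objective* $G$ by
$$R=-L-\int y_0\,d\hat\mu-y_0(B),\qquad G=R+y(B).$$
This definition mentions functions with infinitely many pieces. The next lemma shows that they cancel, which is what allows a finite CTMDP to compute $R$.

**Lemma 8.** *The reward $R$ is a finite sum of terms $\int_0^Bq(t)\sigma_t(a)\,dt$ and $\int_0^Bq(t)p_jm_j\,dt$. The polynomials $q\in\mathbb Q[t]$ have degree at most $3$, are computable from the input, and do not depend on $N$.*

*Proof.* Call such sums *polynomial*. Rational constants are polynomial, since $\sum_a\sigma_t(a)=1$. By (1), so are $\int_0^B f\,I^2u$ and $\int_0^B fD_j$ for rational affine $f$. In particular, $y_0(B)$ is polynomial.

Integration by parts gives $-\int y_0\,d\hat\mu=\int_0^B(\hat\mu-t_0)y_0'\,dt$. Therefore
$$R+y_0(B)=\int_0^B\Bigl[\sum_j(\kappa_jt-t_0)p_jm_j+(t_0-\hat\mu)g_0-\sum_j(\kappa_jt-\hat\mu)_+m_j+H(t,\sigma_t)-\max_aH(t,a)\Bigr]dt.$$
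The first sum is polynomial. In the rest, substitute $g_0=I^2u-\theta_0t^2$ and $m_j=(\theta_{j+1}-\theta_j)t^2+D_{j+1}-D_j$.

The terms that do not depend on the control have rational integrals. Indeed, by Lemma 7(3), on $[0,t_0]$ they are sums of self-similar functions and a multiple of $(t-\frac14)_+$. On $[t_0,B]$ they are rational polynomials.

Replacing $\mu$ by $\hat\mu$ in (3) does not change $w_j$ on $[0,B]$ when $j\ne n+1$, by (B1). Also $D_{n+1}=0$. So, up to polynomial terms, what remains is
$$\int_0^B\Bigl[-(\hat\mu-t)\,I^2u+u\,I^2(\hat\mu-t)+\sum_j\bigl(-w_j\,I^2\delta_j(v)+\delta_j(v)\,I^2w_j\bigr)\Bigr]dt.$$
By (1), this equals $-\int_0^B\bigl[u\,\ell_{\hat\mu-t}+\sum_j\delta_j(v)\,\ell_{w_j}\bigr]dt$. The affine functions $\ell_{\hat\mu-t}$ and $\ell_{w_j}$ have rational coefficients, so this is polynomial.

All the coefficients obtained are fixed rational affine functions of the vectors $v_a$, so they are computable. ∎

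### 4.3 Optimal Controls Simulate the Machine

**Theorem 9.** *Every admissible control satisfies $G\le G^*:=N(B-t_0)^2/2$, and every admissible control with $G=G^*$ satisfies (L1). Such a control exists if and only if the machine runs forever.*

*Proof.* We have $y_1(t)=\int_0^t(B-t_0-t+s)\,b(s)\,ds$. Substituting $y_0=y-Ny_1$ in the definition of $G$ gives
$$G=N\int_0^B\chi\, b-L-\int y\,d\hat\mu,\qquad\chi(s)=s-t_0+\int_{(s,B]}(B-t_0-t+s)\,d\hat\mu(t).$$
For $s>t_0$ we have $\chi(s)=s-t_0$. For $s<t_0$ we have $\chi(s)<0$, by (B3). Thus an admissible control has $G\le G^*$, with equality if and only if
$$b=\mathbf 1_{t>t_0}\ \text{a.e.},\qquad L=0,\qquad\int y\,d\hat\mu=0. \tag{5}$$

Consider any control satisfying (L1). Then $u=u^*$, so
$$g_j=t^2(\eta-\theta_j)-D_j. \tag{6}$$
The function $v^\rho$ is supported on the windows $A_k$ with $k\equiv\rho\pmod2$. Write $M_kV^k$ for its moment matrix on such a window.

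The window $A_0$ lies after time $1/4$, so $V^0$ is the prescribed matrix. The windows $A_k$ with $k\ge1$ lie before time $1/4$. On them, (L1) permits exactly the measurable functions $v^\rho$ with values in $[-1,1]^d$. By Lemma 4, the possible $V^1,V^2,\ldots$ are exactly the matrices with columns in $\Lambda$.

For $t\in C_k$ with $k\ge0$ and $k\equiv\rho\pmod2$, we have
$$Z_\rho(t)=(t,\,-1)\sum_{i\ge k,\ i\equiv\rho}\bigl(M_{i+1}V^{i+1}P_\rho-M_iV^iP'_\rho\bigr),$$
and the series converges absolutely. In particular, $Z_\rho$ is affine on $C_k$. Subtracting consecutive tails of the series shows that (2) is equivalent to
$$Z_\rho\equiv0\text{ on }C_k\qquad(k\ge0,\ \rho=k\bmod2). \tag{7}$$

*Suppose an admissible control satisfies (5).* Then $y=y_0$ on $[0,t_0]$. Since $y$ is continuous and nonnegative, it vanishes on the support of $d\hat\mu$. So it vanishes at both ends of every excursion $E_{j,k}$ with $k\ge0$.

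In the interior of this excursion, $\kappa_{j-1}t>\mu>\kappa_jt$. Hence (L2) gives $y'=-g_j$ almost everywhere on it, and so $\int_{E_{j,k}}g_j=0$. By (6) and (C4), $\int_{E_{j,k}}D_j=0$.

Let $Z$ be a component of $Z_\rho$, with $\rho=k\bmod2$. Its triple contains two indices $j$ with $\beta_j\ne0$. Since $Z$ is affine on $C_k$, it vanishes at the midpoints of the two corresponding excursions. These are disjoint, so $Z\equiv0$ on $C_k$. Thus (7) holds, and the machine runs forever by Proposition 5.

*Conversely, suppose the machine runs forever.* Choose $\sigma$ satisfying (L1) and (7), and put $b=\mathbf 1_{t>t_0}$.

We claim that $g_j$ has the sign of $\eta-\theta_j$ throughout $(0,B]$. This is clear from (6) wherever $D_j=0$, which includes the test windows to which $j$ belongs. Elsewhere it follows from (C3) and Lemma 7(2). Now choose the $p_i$ as follows.

- At a time $t\le t_0$ outside the excursions, let $J=J(t)$, so that $g_J>0\ge g_{J+1}$. Put $p_i=1$ for $i<J$, put $p_J=g_J/m_J\in[0,1]$, and put $p_i=0$ for $i>J$. Then $y_0'=0$.
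- On $E_{j,k}$, put $p_i=\mathbf 1_{i<j}$. Then $y_0'=t^2(\theta_j-\eta)$. By (C4), this is first positive and then negative, and its integral over the excursion is zero.
- After $t_0$, put $p_i=\mathbf 1_{i\le n}$. Then $y_0'=-g_{n+1}>0$.

These choices satisfy (L2), by (C5), (C4), and (B1), respectively. We have $y_0\ge0$ and $y_1\ge0$, so the control is admissible. Moreover, $y$ is positive only in the interiors of excursions and after $t_0$, and $d\hat\mu$ has no mass there. So (5) holds. ∎

**Lemma 10.** *The supremum of $G$ over admissible controls is attained. It equals the supremum over simple admissible controls.*

*Proof.* In the weak-\* topology of $L^\infty$, the set of controls is compact and metrizable. If a sequence of controls converges, the functions $m_j$ and $g_0$ converge uniformly, so the products $p_jm_j$ converge weak-\*. Hence $y$ converges uniformly, and $G$ converges by Lemma 8. The admissible controls therefore form a compact set on which $G$ is continuous. This set is nonempty, because $p_j\equiv1$ and $b\equiv0$ give $y\ge t^3/3$. This proves the first claim.

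Now take any admissible control and a small $\xi\in(0,B-t_0)$. Replace $p_j$ by $(1-\xi)p_j+\xi$ and $b$ by $(1-\xi)b$. For fixed $\sigma$, the inventory is affine in $(p,b)$, so now $y\ge\xi t^3/3$. Next set all $p_j=1$ on $[0,\xi]$, which can only increase $y$. These changes alter $G$ by $O(\xi)$.

The resulting control is a weak-\* limit of simple controls with all $p_j=1$ on $[0,\xi]$. To obtain them, take a fine partition and, within each cell, use each pure choice for the appropriate fraction of the time. On $[0,\xi]$, these simple controls have $y_0\ge0$ and $y_1\ge0$. On $[\xi,B]$, they eventually have $y>0$, by uniform convergence. Letting $\xi\to0$ proves the second claim. ∎

### 4.4 Construction of the CTMDP

A *network* has nodes $0,\dots,\mathsf n$, a finite set of actions at each node, and rational weights $\Omega^a_{ij}\ge0$ for $i<j$ and each action $a$ at $i$. A control gives a distribution $\sigma_t(i,\cdot)$ on the actions at each node. It determines functions $x_i$ by
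$$x_0\equiv1,\qquad x_j=I\Bigl(\sum_{i<j}\sum_a\sigma(i,a)\,\Omega^a_{ij}\,x_i\Bigr)\quad(j>0).$$

**Lemma 11.** *Consider a network and rational linear forms $\hat y(t)=\sum_{i>0}\hat y_ix_i(t)$ and $\hat R=\sum_{i>0}\hat r_ix_i(B)$. For every sufficiently large rational $\lambda$, and then every sufficiently small rational $\gamma>0$, one can construct an acyclic CTMDP with exit rates at most $\lambda$, an initial distribution, and a set $U$ such that*
$$\mathbf P^\pi(X_t\in U)=\tfrac12+\tfrac\gamma4e^{-\lambda t}\hat y(t),\qquad\mathbf P^\pi(X_B=\mathbf{good})=\tfrac14+\tfrac14e^{-\lambda B}(\gamma\hat R-K), \tag{8}$$
*where $K=\sum_{l=0}^{\mathsf n}((\lambda-1)B)^l/l!$. More precisely, every policy has a control for which (8) holds, and every control has such a policy. For a simple control, the policy can be taken in $\Pi^{\rm pc}$.*

*Proof.* There are three absorbing states: $\mathbf{safe}\in U$, and $\mathbf{good},\mathbf{bad}\notin U$. The other states are pairs $(i,l)$ with a *layer* $l\in\{0,\dots,\mathsf n\}$, where $i$ is either a node with $i\ge l$ or a dummy symbol $\bot$. The state $(i,l)$ has the actions of node $i$, and $\bot$ has one action and zero weights. The process starts in $(0,0)$.

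Set the coefficients $\hat y_i,\hat r_i$ to zero for $i\in\{0,\bot\}$, and put $r_i^a=\sum_j\Omega^a_{ij}\hat r_j-\lambda\hat r_i$. Let $\alpha_l=1$ for $l<\mathsf n$, and let $\alpha_{\mathsf n}=\lambda$. Under action $a$, the state $(i,l)$ has the following transitions.

| Target | Rate |
|---|---|
| $(j,l+1)$, if $l<\mathsf n$ | $\Omega^a_{ij}$ |
| $(\bot,l+1)$, if $l<\mathsf n$ | $\lambda-1-\sum_j\Omega^a_{ij}$ |
| $\mathbf{safe}$ | $\alpha_l/2$ |
| $\mathbf{good}$ | $(\alpha_l+\gamma r_i^a)/4$ |
| $\mathbf{bad}$ | $(\alpha_l-\gamma r_i^a)/4$ |

Finally, split each $(i,l)$ into two copies, exactly one of which is in $U$. On every entry, including at time $0$, the copy in $U$ is chosen with probability $\frac12+\frac\gamma4\hat y_i$. We need $\lambda$ and $\gamma$ only to make all these rates and probabilities valid.

Every non-absorbing state has exit rate $\lambda$ under every action. Given a policy, let $\sigma_t(i,a)$ be the conditional probability of using action $a$ at time $t$, given that the current node is $i$. It is arbitrary if node $i$ has probability zero. Summing the forward equations over layers and copies shows that node $i$ has probability $e^{-\lambda t}x_i(t)$. Conversely, a control gives a policy that ignores layers and copies.

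The two copies of a state have the same exit rate, so their probabilities stay in the proportion in which they are entered. Half of the absorbed mass is in $\mathbf{safe}$. This gives the first formula in (8).

Under every policy, layer $l$ has probability $e^{-\lambda t}((\lambda-1)t)^l/l!$. So the mass absorbed by time $B$ is $1-e^{-\lambda B}K$. The second formula now follows from
$$\frac d{dt}\Bigl(e^{-\lambda t}\sum_i\hat r_ix_i\Bigr)=e^{-\lambda t}\sum_{i,a}x_i\,\sigma_t(i,a)\,r_i^a.\qquad∎$$

We apply the lemma to two networks, with the same $\lambda$ and the same $\gamma\le1$.

The first network has controls $(\sigma,p)$. Its nodes carry the functions
$$1,\qquad I^i\sigma(a),\qquad m_j,\qquad I^i(p_jm_j)\qquad(1\le i\le4).$$
Node $0$ chooses the action $a$, and the node $m_j$ chooses whether to feed $I(p_jm_j)$. The weights are nonnegative by Lemma 7(1). The function $y_0$ is a linear form in the nodes other than $0$. By Lemma 8, so is $R$ at time $B$, because $I^if(B)=\int_0^B\frac{(B-t)^{i-1}}{(i-1)!}f(t)\,dt$. We take $\hat y=y_0$ and $\hat R=R$, and let $K$ denote the constant of this network.

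The second network has control $b$ and nodes $1$, $Ib$, $I^2b$. We take $\hat y=y_1$ and $\hat R=0$. In the resulting CTMDP, we redirect all transitions into $\mathbf{good}$ to $\mathbf{bad}$.

Let $\mathcal M$ be the union of the two CTMDPs, with shared absorbing states, together with one more state $s^*\in U$. At $s^*$, the action *wait* has no transitions, and the action *go* leads to $\mathbf{good}$ at rate $16\lambda$. This state converts slack in the constraint into reachability probability. Put
$$N=\frac{2K}{\gamma(B-t_0)^2},\qquad\delta=\frac1{4N}.$$
Then $G^*=K/\gamma$ and $\delta\le1/8$. The initial distribution is as follows.

| First network | Second network | $s^*$ | $\mathbf{safe}$ | $\mathbf{good}$ | $\mathbf{bad}$ |
|---|---|---|---|---|---|
| $\delta$ | $\frac14$ | $\frac14$ | $\frac18-\frac\delta2$ | $\frac14-\frac\delta4$ | $\frac18-\frac\delta4$ |

### 4.5 Proof of Theorem 1

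*Part 1.* Let $\Delta(t)\ge0$ be the mass that has left $s^*$ by time $t$. Put $\bar y(t)=\frac{\delta\gamma}4e^{-\lambda t}y(t)$. By (8),
$$\mathbf P^\pi(X_t\in U)=\tfrac12+\bar y(t)-\Delta(t),\qquad\mathbf P^\pi(X_B=\mathbf{good})=\tfrac14+\tfrac{\delta\gamma}4e^{-\lambda B}(R-G^*)+\Delta(B).$$
For an admissible policy we have $0\le\Delta\le\bar y$. So its control is admissible, and
$$\mathbf P^\pi(X_B=\mathbf{good})\le\tfrac14+\tfrac{\delta\gamma}4e^{-\lambda B}(G-G^*). \tag{9}$$

Conversely, we claim that every admissible control extends to an admissible policy with equality in (9), using at most one switch at $s^*$. By (8), we have $\bar y(0)=0$, $|\bar y'|\le\lambda$, and $\bar y\le\frac12(\delta+\frac14)\le\frac3{16}$. Under *go*, we have $\Delta'=16\lambda(\frac14-\Delta)\ge\lambda$ as long as $\Delta\le\frac3{16}$. Playing *go* throughout would therefore give $\Delta(B)\ge\min(\frac3{16},\lambda B)\ge\bar y(B)$.

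By continuity, there is a time $t_1\in[0,B]$ such that waiting until $t_1$ and then playing *go* gives $\Delta(B)=\bar y(B)$. On $[t_1,B]$, the function $\bar y-\Delta$ is nonincreasing and ends at zero. So the policy is admissible, which proves the claim.

By Lemma 10, the supremum of the reachability probability is the same over all three policy classes, namely
$$\tfrac14+\tfrac{\delta\gamma}4e^{-\lambda B}\,(\max G-G^*),$$
where the maximum is over admissible controls. It is attained in $\Pi^{\rm rand}$. By Theorem 9, it equals $1/4$ if the machine runs forever, and it is smaller than $1/4$ if the machine halts.

The CTMDP is acyclic and computable from the input, and its numbers of states and actions are fixed. A stationary policy with all $p_j=1$, $b=0$, and *wait* satisfies the constraint strictly for $t>0$. Multiplying all rates by $B$ changes the time bound to $1$.

*Part 2.* Take an input on which the machine runs forever. By (9) and Theorem 9, the control of every optimal policy satisfies (L1). Consider either copy of the initial state of the first network. Up to a null set of times, the policy uses there only actions with $u_a>0$ during the even input windows, and only actions with $u_a<0$ during the odd ones.

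*Part 3.* Take the instance $\mathcal M$ with time bound $1$, and let $\lambda'$ bound its exit rates. Add a disjoint chain that starts in $s_0$ and moves to $s_1$ at rate $1$. From $s_1$ it moves to each of two absorbing states $s_2,s_3$ at rate $1/2$. This chain is in $\{s_0,s_2\}$ with probability $\frac12+\frac12e^{-t}(1-t)$.

Give $\mathcal M$ a rational initial weight $\xi>0$ with $\xi\lambda'\le(1-\xi)/6$, and give the chain weight $1-\xi$. Require, for all $t\in[0,1]$,
$$\mathbf P^\pi(X_t\in U)\ge\tfrac\xi2,\qquad\mathbf P^\pi\bigl(X_t\in\{\mathbf{good},s_0,s_2\}\bigr)\ge\tfrac\xi4+\tfrac{1-\xi}2.$$
The first constraint is admissibility in $\mathcal M$. At $t=1$, the second says that the reachability probability in $\mathcal M$ is at least $1/4$. In that case the probability of $\mathbf{good}$ in $\mathcal M$ at time $t$ is at least $\frac14-\lambda'(1-t)$, so the second constraint holds at all times. Thus some randomized policy satisfies both constraints if and only if the machine runs forever. ∎

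## 5 Appendix: Construction of the Clock

We prove Proposition 6. We first prescribe $\eta$ on the test windows and derive $\mu$ from it. We then derive $u^*$ from $\mu$, and check that $u^*$ produces the prescribed $\eta$. The construction has a small parameter $\xi\in(0,1/20)$. Throughout, $\rho=k\bmod2$.

**Levels and excursions.** Choose $n$ distinct rationals $\zeta\in(0,\xi)$, and let the levels be the numbers $\pm(1-\zeta^2)$. On $C_k$, prescribe
$$\eta(t)=(-1)^k\bigl(1-(1-c_k/t)^2\bigr). \tag{10}$$
This function crosses the level $(-1)^k(1-\zeta^2)$ at the two times $c_k/(1\pm\zeta)$, once upward and once downward.

Scale time so that $c_k=1$, and let $t^*$ be the upward crossing. For $t_-<t_+$, the integral condition in (C4) reads
$$(1-\zeta^2)(t_-^2+t_-t_++t_+^2)=3(t_-+t_+-1).$$
This is an ellipse defined over $\mathbb Q$. It passes through the rational point $(t^*,t^*)$, where the gradient of the equation is $\pm3\zeta(1,1)\ne0$. So it contains an arc of solutions with $t_-<t^*<t_+$ that ends at $(t^*,t^*)$. Rational points are dense on this arc, as they are on any smooth rational conic with a rational point.

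Choose excursions with rational endpoints in $C_0$ and $C_1$, and copy them to the other test windows by scaling. Take them so short that they are disjoint, lie in $c_k(1-2\xi,1+2\xi)$, and on each of them $\eta$ is strictly increasing and meets only one level.

**The multiplier.** The conditions $\kappa_n=1$ and $\kappa_{j-1}t_-=\kappa_jt_+$ determine positive, decreasing rationals $\kappa_j$. Define $\mu$ on the test windows by (C4) and (C5), and put $\mu=t$ elsewhere. This function is self-similar of degree $1$. It is continuous at the ends of the excursions, and it jumps upward at the downward crossings. So it is nondecreasing.

On $C_k$, the function $(-1)^k(t-\mu)$ is nonnegative and supported in $c_k(1-2\xi,1+2\xi)$. Write its integral as $\nu_\rho c_k^2$. The number $\nu_\rho$ is positive and depends only on the excursions in $C_\rho$. It varies continuously with them and tends to $0$ as they shrink. Hence there are real choices of excursions with $\nu_0=\nu_1$. We fix a rational choice with $|\nu_1/\nu_0-1|<\xi$.

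**Input windows.** Put $\Phi=I^2(\mu-t)/(\nu_0t^3)$, so that $\Phi(16t)=\Phi(t)$. The kernel $(t-s)_+$ of $I^2$ is Lipschitz. So, as $\xi\to0$, the function $t^3\Phi$ converges locally uniformly to $-\sum_i(-1)^ic_i^2(t-c_i)_+$. Summing two geometric series gives
$$(-1)^k\Phi(xc_{k+1})\ \longrightarrow\ \frac{16}{17}\cdot\frac{x-68/65}{x^3}\qquad\text{uniformly for }x\in[1,4].$$
The test windows correspond to $x\in[1,1.1]\cup[3.6,4]$, where the limit has absolute value below $1/15$. Between them, $I^2(\mu-t)$ is affine. There we have exactly
$$(-1)^k\Phi(xc_{k+1})=\gamma_\rho\,\frac{x-x_\rho}{x^3},$$
with rationals $\gamma_\rho\to16/17$ and $x_\rho\to68/65$.

The function $(x-1)/x^3$ is strictly increasing on $(0,3/2]$ and strictly decreasing afterward. It takes the value $14400/117649$ at $49/40$ and $49/24$. It takes the value $900/6859$ at $19/15$ and $19/10$. Define
$$A_k=x_\rho c_{k+1}\bigl[\tfrac{49}{40},\tfrac{49}{24}\bigr],\qquad A_k'=x_\rho c_{k+1}\bigl[\tfrac{19}{15},\tfrac{19}{10}\bigr]\subset A_k.$$
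Between $C_{k+1}$ and $C_k$, these are the sets where $(-1)^k\Phi\ge\varphi_\rho$ and $(-1)^k\Phi\ge\varphi_\rho'$, for certain rationals $\varphi_\rho<\varphi'_\rho$.

As $\xi\to0$, we have $\varphi_\rho\to0.105\ldots$ and $A_k/c_{k+1}\to[1.281\ldots,\,2.135\ldots]$. The midpoints of $A_k/c_{k+1}$ and $A_k'/c_{k+1}$ tend to $1.708\ldots$ and $1.656\ldots$, respectively. Fix $\xi$ so small that:

- $|\Phi|<1/15$ on the test windows, $x_\rho<1.1$, and $\varphi_\rho>1/10$;
- $A_k\subset(\frac54c_{k+1},\frac{13}6c_{k+1})$, and the right endpoint of $A_k$ exceeds $2c_{k+1}$;
- $\frac{17}{10}c_{k+1}$ lies strictly between the midpoints of $A_k'$ and $A_k$.

**The control.** By the last condition, there are positive rationals $a_\rho,a_\rho'$ such that the function
$$u^*=\sum_k(-1)^k\bigl(a_\rho\mathbf 1_{A_k}+a'_\rho\mathbf 1_{A_k'}\bigr)$$
satisfies
$$\int_{A_k}|u^*|=10\,c_{k+1},\qquad\int_{A_k}t\,|u^*|=17\,c_{k+1}^2. \tag{11}$$
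Since $A_k$ and $A_k'$ have different midpoints, (C1) holds.

The function $u^*$ takes five values. Put $\Gamma(0)=0$, and let the slopes of $\Gamma$ between consecutive values be
$$-\nu_0\varphi_1',\qquad-\nu_0\varphi_1,\qquad\nu_0\varphi_0,\qquad\nu_0\varphi_0'.$$
The expression in (C2) equals $t^3(\nu_0\Phi\,u-\Gamma(u))$. Its unique maximizer is $u^*(t)$, except at the endpoints of the intervals $A_k$ and $A_k'$. This proves (C2).

**Consistency.** For $t$ between $A_k$ and $A_{k-1}$, equation (11) gives
$$I^2u^*(t)=\sum_{i\ge k}(-1)^i\bigl(10c_{i+1}t-17c_{i+1}^2\bigr)=(-1)^k\bigl(2c_kt-c_k^2\bigr).$$
So $I^2u^*/t^2$ is given by (10) on this whole gap, which contains $C_k$. On the gap we have $t>c_k/2$, so $(-1)^k\eta>0$. Outside $C_k$ we have $|1-c_k/t|\ge1/11$, so $|\eta|\le\bar\theta$ on the rest of the gap.

It remains to bound $\eta$ on $A_k$. Scale time so that $c_{k+1}=1$. On $A_k$, the function $(-1)^kI^2u^*$ is convex. It lies above the line $1-2t$, which is its tangent at the left endpoint. It is negative at that endpoint, and it equals $8t-16<4/3$ at the right endpoint. Since $t>5/4$ on $A_k$, we get
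$$-\tfrac{24}{25}\le(-1)^k\eta\le\tfrac{64}{75}.$$
This proves (C3). In particular, $J=n$ outside the test windows, in agreement with $\mu=t$ there. Hence (C4) and (C5) hold by construction. ∎
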